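# Distance-Free Barrier Filters for Rigid Bodies and Quadrotors with Limited Field of View and Unbounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keeping features in the field of view of an acceleration-controlled camera is difficult because their image motion depends on unmeasured distances. Trimarchi, Schiano and Tron treated one static feature, given a distance estimate whose relative error has known bounds and a bounded rate. We show that, with exact bearings, a conic field of view and no input bounds, no distance information is needed. For a fully actuated body, we add a correction computed from the current image to any locally Lipschitz reference controller of linear growth. It keeps any number of features, moving with unknown bounded speeds, in view from every initial state in which they are strictly in view, unless the camera runs into one of them. For a quadrotor with nonnegative thrust, a gyroscope and a bounded reference, the same guarantee is achievable if and only if the optical axis makes an angle of at least $\pi/2$ with the thrust. At exactly $\pi/2$, the controller is tuned from the first image. For the corners of a static rectangular gate and a half-aperture below $\pi/4$, contact is impossible and the guarantees hold for all time.

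## I. Introduction

A camera is often the only exteroceptive sensor that a small aerial robot can carry. It reports the direction of a feature but not its distance, and only while the feature lies in a narrow cone. The two limitations interact: without the distance, a controller cannot predict how a translation will move a feature toward the edge of the image.

For velocity-controlled cameras, visibility is a classical topic. Corke and Hutchinson [2] repel features from the image boundary with a potential, and Chesi et al. [3] switch among rotations, translations and backward motions. Prescribed performance control tolerates depth and calibration errors [4], and interval methods certify small sets of initial poses under sampled pose feedback [5]. For second-order dynamics, navigation functions give visibility when a model of the target is available [6]. Control Barrier Functions (CBFs) have been applied to quadrotor visual servoing [7]. Recent barrier designs for robot teams work with measured or estimated relative positions [8]–[10].

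The closest work is that of Trimarchi, Schiano and Tron [1], who split a high-order CBF constraint into two parts to tolerate distance errors. Their main result [1, Theorem 3] concerns a fully actuated body and one static feature. It uses the velocities, the bearing rate, and a distance estimate whose relative error lies in a known interval. Its proof also needs a bounded error rate, which enters the controller through an unspecified margin. Like other high-order barrier arguments, it restricts the initial speed of the feature toward the boundary. With several features the quadratic program may be infeasible, and the quadrotor is treated only in simulation.

We remove these restrictions within the setting of [1]: a conic field of view, exact bearings and no input bounds.

1. For the fully actuated body, an explicit correction that reads only the current bearings handles any number of moving features and any initial velocity. It does so exactly when its gain is not integrable at the boundary (Theorem 1).
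2. For the quadrotor, bearings and a gyroscope suffice when the angle $\theta$ between the optical and thrust axes exceeds $\pi/2$ (Theorem 2). They also suffice at $\theta=\pi/2$, after tuning from the first image (Corollary 1).
3. No such guarantee is possible for $\theta<\pi/2$, or with bounded acceleration, even if the scene is known (Theorem 3).

The reference controller may grow linearly in the first case and must be bounded in the second. Both guarantees hold up to contact with a feature, where the bearing is undefined. Proposition 1 excludes contact for the gate simulated in [1]. It also excludes contact for the fully actuated body in any static scene, given distance estimates whose relative errors have unknown bounds.

Several ingredients are borrowed. The visibility margin is that of [1], repulsive potentials go back to [11], and backing away to regain visibility appears in [2], [3]. Proving that a singular feedback stays bounded along a maximal solution is the method of funnel control [12]. Bounding a constraint force by testing it against an interior direction is standard in penalty approximations of impacts [13]. Averaging the thrust by spinning underlies relaxed hovering [14]. Our contribution is the two filters, their analysis for second-order dynamics with unknown distances, and the matching impossibility results.

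## II. Notation and Preliminaries

This section fixes the notation and collects three elementary lemmas.

### A. Notation

We write $x\cdot y$ for the inner product, $\angle(x,y)$ for the angle, and $[x]_\times y=x\times y$. For a unit vector $b$, we set $P_b=I-bb^T$. The inertial basis is $e_1,e_2,e_3$, with $e_3$ pointing up. All quantities are nondimensional.

Functions of time that we differentiate are locally absolutely continuous, and relations between derivatives hold almost everywhere. On a bounded interval $[t_0,T)$, the letter $C$ denotes a finite constant that may change between lines and depend on the motion, but not on $t$. The symbol $o(\cdot)$ refers to $t\to T$.

### B. Preliminaries

For unit vectors $\beta=(\beta_1,\dots,\beta_N)$, define

$$\mu(\beta)=\min\Big\{\big\|\textstyle\sum_i\lambda_i\beta_i\big\| : \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.\tag{1}$$

**Lemma 1.** *The function $\mu$ is invariant under a common rotation of its arguments, and $|\mu(\beta)-\mu(\beta')|\le\max_i\|\beta_i-\beta_i'\|$. Every unit vector $z$ satisfies $\min_i z\cdot\beta_i\le\mu(\beta)$.*

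*If $\mu=\mu(\beta)>0$, let $\lambda$ be a minimizer and set $m=\mu^{-1}\sum_i\lambda_i\beta_i$. Then $m\cdot\beta_i\ge\mu$ for all $i$, with equality when $\lambda_i>0$. Moreover, $\min_i z\cdot\beta_i\le\mu\,z\cdot m$.*

*Proof.* The invariance and the Lipschitz bound hold for each fixed $\lambda$, hence for the minimum. Both bounds involving $z$ follow from $\min_i z\cdot\beta_i\le z\cdot\sum_i\lambda_i\beta_i$.

The point $\mu m$ is the projection of the origin onto the convex hull of the $\beta_i$. Hence $m\cdot(\beta_i-\mu m)\ge0$. The $\lambda$-weighted sum of these nonnegative numbers is zero, which gives the equality case. ∎

**Lemma 2.** *Let $T<\infty$, and suppose that on $[t_0,T)$*

$$\dot\xi=Fz+w,\qquad \|w(t)\|\le w_0(t)+C\sup_{[t_0,t]}\|\xi\|,\tag{2}$$

*where $\|z\|=1$, $F\ge0$ is locally integrable, and $w_0\ge 0$ is integrable. Set $J(t)=\int_{t_0}^tF$. Then $\|\xi\|\le C(1+J)$. If $J\to\infty$, then $\int_{t_0}^t\|w\|=o(J)$.*

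*Proof.* The function $M(t)=\sup_{[t_0,t]}\|\xi\|$ satisfies $M\le C+J+C\int_{t_0}^tM$. Since $J$ is nondecreasing, Gronwall's inequality gives $M\le C(1+J)$. For $t_0\le t_1<t$ it follows that

$$\int_{t_0}^t\|w\|\le C(1+J(t_1))+C(T-t_1)J(t),$$

with $C$ independent of $t_1$. Divide by $J(t)$, let $t\to T$, and then let $t_1\to T$. ∎

### C. Barrier Gains

**Definition 1.** A *barrier gain* with threshold $\varepsilon>0$ is a locally Lipschitz, nonincreasing function $\kappa:(0,\infty)\to[0,\infty)$ that vanishes on $[\varepsilon,\infty)$. Its potential is $B(y)=\int_y^\infty\kappa$. The gain is *divergent* if $B(0^+)=\infty$.

An example of a divergent gain is

$$\kappa(y)=k\max\{1/y-1/\varepsilon,\,0\},\qquad k>0.\tag{3}$$

**Lemma 3.** *Let $\kappa$ be divergent, and let $y$ be positive and Lipschitz on $[0,T)$, with $T<\infty$. If $\int_0^T\kappa(y(t))\,dt<\infty$, then $\inf y>0$.*

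*Proof.* Otherwise $y(T^-)=0$, so $y(t)\le C(T-t)$. Then $\kappa(y(t))\ge\kappa(C(T-t))$, which is not integrable. ∎

## III. Barrier Filters for Bearing Measurements

We now formulate the visibility problem and solve it, first for a fully actuated body and then for a quadrotor.

*a) Agent kinematics.* The state is $x=(p,R,v,\omega)$, with $R\in SO(3)$ and

$$\dot p=v,\qquad \dot R=R[\omega]_\times,\qquad\dot\omega=\alpha.\tag{4}$$

The angular acceleration $\alpha\in\mathbb R^3$ is an input. The equation for $v$ depends on the vehicle.

*b) Sensing model.* The camera is at $p$. It has unit optical axis $e_c$ in the body frame and half-aperture $\psi\in(0,\pi/2)$. The features are unknown locally Lipschitz curves $q_1,\dots,q_N:[0,\infty)\to\mathbb R^3$. We set

$$z=Re_c,\qquad r_i=q_i-p,\qquad d_i=\|r_i\|,\qquad\beta_i=r_i/d_i,\qquad d=\min_i d_i.$$

The camera measures the body-frame bearings $b_i=R^T\beta_i$. A state is *admissible* at time $t$ if $d_i>0$ and $\angle(\beta_i,z)<\psi$ for all $i$.

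We split the angular velocity into the spin $s=e_c\cdot\omega$ and the remainder $\omega_\perp=P_{e_c}\omega$.

*c) Control task.* A reference controller $u^*(t,x)$ is given. Throughout, it is measurable in $t$ and locally Lipschitz in $x$, uniformly on bounded time intervals. It may use any information. Our sensing restrictions concern the correction added to it.

**Definition 2.** A controller *preserves visibility* from an admissible initial state if the maximal interval $[0,T)$ on which the motion exists and is admissible satisfies

$$T=\infty\qquad\text{or}\qquad\inf_{[0,T)}d=0.$$

**Problem 1.** Without using distances, correct $u^*$ so that visibility is preserved from every admissible initial state. The correction should vanish when all features are away from the image boundary.

**Remark 1.** Definition 2 excludes the loss of a feature, a finite escape of the state, and a controller that ceases to be defined. The only exception is contact with a feature, which is addressed in Section III-C.

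*d) Barrier functions.* We use two margins:

$$h=\min_ih_i,\quad\text{where } h_i=z\cdot\beta_i-\cos\psi,\qquad\text{and}\qquad \sigma=\mu(\beta)-\cos\psi.\tag{5}$$

Both are computed from the image, because $z\cdot\beta_i=e_c\cdot b_i$ and $\mu(\beta)=\mu(b)$. By Lemma 1, $\sigma\ge h>0$ at admissible states, and $\sigma$ is the largest value of $h$ obtainable by rotating the camera in place. Thus a small $h$ calls for a rotation, and a small $\sigma$ calls for a translation. We fix any threshold $0<\varepsilon<1-\cos\psi$.

On the admissible set, the closed loops below are measurable in $t$, locally bounded, and locally Lipschitz in $x$. Hence they have unique maximal solutions, and a solution that stays in a compact set of admissible pairs $(t,x)$ can be continued [15, Section I.5]. To show that visibility is preserved, it therefore suffices to prove on $[0,T)$ that

$$T<\infty,\ \ \inf d>0\quad\Longrightarrow\quad \sup(\|v\|+\|\omega\|)<\infty,\ \ \inf h>0.\tag{6}$$

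### A. Acceleration Control

Let $\dot v=a$ and $u=(a,\alpha)$. We assume that on each bounded time interval, uniformly in the state,

$$\|a^*\|\le C(1+\|p\|+\|v\|),\qquad\|\alpha^*\|\le C(1+\|p\|+\|v\|+\|\omega\|).\tag{7}$$

The constants need not be known, so $u^*$ may include bounded disturbances. The filter is

$$a=a^*-\kappa(\sigma)\,Re_c,\qquad \alpha=\alpha^*+\sum_{i=1}^N\kappa(h_i)\,e_c\times b_i.\tag{8}$$

In the body frame, both corrections depend only on $b_1,\dots,b_N$.

**Theorem 1.** *Let $\kappa$ be a barrier gain. The following are equivalent:*

1. *The gain $\kappa$ is divergent.*
2. *For every $N$, all locally Lipschitz feature motions and every reference satisfying (7), the filter (8) preserves visibility from every admissible initial state.*

*Moreover, $a=a^*$ whenever $\sigma\ge\varepsilon$, and $u=u^*$ whenever $h\ge\varepsilon$.*

**Remark 2.** The proof treats translation and rotation in turn. An infinite backward impulse would eventually draw the bearings together, which is incompatible with $\sigma\to0$. The impulse is therefore finite, and this keeps $\sigma$ positive. Some fixed direction then sees all features with a margin. The motion of the optical axis toward that direction bounds the energy that the moving features can inject.

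We prove the two steps as lemmas, in a form that also applies to the quadrotor.

**Lemma 4.** *Consider an admissible motion on $[t_0,T)$ with $T<\infty$ and $\inf d>0$. Suppose that $\xi$ satisfies the hypotheses of Lemma 2 with $z=Re_c$ and $0\le F\le\kappa(\sigma)$, and that $\xi+v$ is bounded. Then $\int_{t_0}^TF<\infty$ and $v$ is bounded.*

*Proof.* By Lemma 2, it suffices to exclude $J\to\infty$. Suppose that $J\to\infty$.

Write $\dot r_i=\xi+\delta_i$, where $\delta_i=\dot q_i-(\xi+v)$ is bounded. By (A1) in the Appendix,

$$\dot\beta_i\cdot\xi=\frac{\|P_{\beta_i}\xi\|^2+\delta_i\cdot P_{\beta_i}\xi}{d_i}\ge-\frac{\|\delta_i\|^2}{4d_i}\ge-C.$$

Since $\beta_i\cdot z>\cos\psi$, we obtain $\frac{d}{dt}(\beta_i\cdot\xi)\ge F\cos\psi-\|w\|-C$. Integrating and using Lemma 2 gives

$$\dot d_i=\beta_i\cdot(\xi+\delta_i)\ge(\cos\psi-o(1))J,\qquad\|\dot r_i\|\le C(1+J).$$

Near $T$, each $d_i$ is therefore increasing, and $\|\dot r_i\|\le C\dot d_i$.

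Suppose that some $d_j\to\infty$. Then $\|\beta_i-\beta_j\|\le2\|q_i-q_j\|/d_j\to0$ for all $i$, so $\sigma\to1-\cos\psi>\varepsilon$. This forces $F=0$ near $T$, a contradiction.

The distances are thus bounded. Each curve $r_i$ has finite length, so $d_i\to\bar d_i>0$ and $\beta_i\to\bar\beta_i$. The limit of $\sigma$ must be zero, since otherwise $F$ would be bounded. Hence $\mu(\bar\beta)=\cos\psi$.

Let $\lambda$ and $m$ be given by Lemma 1 for $\bar\beta$. Then

$$(z\cdot m)\cos\psi\ge\min_iz\cdot\bar\beta_i\ge\cos\psi-o(1),$$

so $z\to m$. Integrating (2) now gives $\dot r_i=J\,(m+o(1))$.

Consider $y(t)=\sum_i\lambda_i\beta_i(t)$, which tends to $m\cos\psi$. When $\lambda_i>0$ we have $m\cdot\bar\beta_i=\cos\psi$, and so $m\cdot P_{\bar\beta_i}m=\sin^2\psi$. Therefore

$$\frac{d}{dt}\|y\|=\frac{y}{\|y\|}\cdot\sum_i\lambda_i\frac{P_{\beta_i}\dot r_i}{d_i}=J\Big(\sin^2\psi\sum_i\frac{\lambda_i}{\bar d_i}+o(1)\Big).$$

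Near $T$, the norm $\|y\|$ increases strictly to its limit, so $\|y\|<\cos\psi$. But admissibility gives $\|y\|\ge z\cdot y>\cos\psi$, a contradiction. ∎

**Lemma 5.** *Let $\kappa$ be divergent. Consider an admissible motion on $[0,T)$ with $T<\infty$, Lipschitz bearings $\beta_i$, and $\inf\sigma>0$. Set $W(t)=1+\sup_{[0,t]}\|\dot z\|$, and suppose that*

$$\ddot z=\sum_i\kappa(h_i)P_z\beta_i+w+\gamma\,z\times\dot z-\|\dot z\|^2z,\tag{9}$$

*where $\|w\|\le CW$ at all times, and $|\gamma|\le CW$ whenever $h\le\varepsilon/2$. Then $\dot z$ is bounded and $\inf h>0$.*

*Proof.* Let $L$ bound all $\|\dot\beta_i\|$, and define

$$K=\sum_i\kappa(h_i),\qquad E=\tfrac12\|\dot z\|^2+\sum_iB(h_i).$$

Using $z\cdot\dot z=0$ and $\dot h_i=\dot z\cdot\beta_i+z\cdot\dot\beta_i$, we find

$$\dot E=\dot z\cdot w-\sum_i\kappa(h_i)\,z\cdot\dot\beta_i\le CW^2+LK.\tag{10}$$

We next bound $K$. The bearings converge as $t\to T$, and the limit of $\sigma$ is positive. By Lemma 1, there are a unit vector $m$, a number $\eta>0$ and a time $t_0<T$ such that $m\cdot\beta_i\ge\cos\psi+2\eta$ on $[t_0,T)$ for all $i$. Since $z\cdot\beta_i>0$,

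$$m\cdot P_z\beta_i=m\cdot\beta_i-(m\cdot z)(z\cdot\beta_i)\ge2\eta-h_i.$$

The right side is at least $\eta$ when $h_i\le\eta$. For the other indices, $\kappa(h_i)\le\kappa(\eta)$. Hence

$$\sum_i\kappa(h_i)\,m\cdot P_z\beta_i\ge\eta K-C.$$

By (9), $m\cdot\ddot z\ge\eta K-CW^2$ whenever $h\le\varepsilon/2$.

Take a Lipschitz function $\zeta:\mathbb R\to[0,1]$ equal to $1$ below $\varepsilon/4$ and to $0$ above $\varepsilon/2$. Set $Y=\zeta(h)\,m\cdot\dot z$. We have $|\dot h|\le\|\dot z\|+L$ and $(1-\zeta(h))K\le N\kappa(\varepsilon/4)$. It follows that

$$\dot Y\ge\eta K-CW^2\qquad\text{on }[t_0,T).\tag{11}$$

Together, (10) and (11) give $\dot E\le CW^2+(L/\eta)\dot Y$. Since $|Y|\le\sqrt{2E}$, integration and Young's inequality yield

$$E(t)\le C+C\int_{t_0}^tW^2.$$

The right side is nondecreasing, so $W^2$ obeys a bound of the same form. Gronwall's inequality bounds $W$, and hence $E$. Every $B(h_i)$ is then bounded, and $B(0^+)=\infty$ gives $\inf h>0$. ∎

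*Proof of Theorem 1.* The last assertion follows from $\sigma\ge h$ and Definition 1.

Let $\kappa$ be divergent, and assume the hypotheses of (6). By (7), Lemma 4 applies with $t_0=0$, $\xi=-v$, $F=\kappa(\sigma)$ and $w=-a^*$. Thus $v$ is bounded and $\kappa(\sigma)$ is integrable. By (A1) and Lemma 1, the $\beta_i$ and $\sigma$ are Lipschitz. Lemma 3 gives $\inf\sigma>0$.

By (A2) and (A3), equation (9) holds with $w=R(\alpha^*\times e_c)$ and $\gamma=s$. The angular correction is orthogonal to $e_c$, and $\|\omega_\perp\|=\|\dot z\|$. Hence

$$|\dot s|=|e_c\cdot\alpha^*|\le C(|s|+W).$$

Gronwall's inequality gives $|s|\le CW$, and so $\|w\|\le CW$. Lemma 5 now bounds $W$, and therefore $\omega$, and gives $\inf h>0$. This proves (6).

Conversely, suppose that $B(0^+)<\infty$. Take one static feature, $u^*=0$, $v(0)=0$, $z(0)=\beta_1$ and $\omega(0)\perp e_c$. Here $\sigma=1-\cos\psi>\varepsilon$, so $p$ is constant. The body turns about a fixed axis through an angle $\vartheta$ that satisfies

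$$\ddot\vartheta=-\kappa(\cos\vartheta-\cos\psi)\sin\vartheta.$$

The quantity $\dot\vartheta^2/2+B(h)$ is conserved. If $\|\omega(0)\|^2>2B(0^+)$, then $\dot\vartheta$ stays bounded away from zero. The feature reaches the image boundary in finite time, at constant distance. ∎

### B. Quadrotor Control

Now let

$$\dot v=fRe_t-ge_3,\qquad f\ge0,\tag{12}$$

where $e_t$ is the unit thrust axis in the body frame and $u=(f,\alpha)$. As usual, $\alpha$ is produced by the torque through Euler's equations. Let $\theta=\angle(e_c,e_t)$.

If $\theta=\pi$, the camera looks down and the translational correction in (8) is extra thrust, so Theorem 1 applies directly. For other obtuse angles the thrust also has a sideways component. We average it out by spinning about the optical axis.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ below $\varepsilon/2$ and to $0$ above $\varepsilon$. With $S=\max\{s,1\}$, the filter is

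$$\begin{aligned}
f&=f^*+\varphi,\qquad\varphi=\min\{\kappa(\sigma),\sqrt S\},\\
\alpha&=\alpha^*+\sum_i\kappa(h_i)\,e_c\times b_i+\big(\kappa(\sigma)^3+\kappa(\sigma)S\|\omega_\perp\|\big)e_c-\chi(h)\,s\,e_c\times\omega.
\end{aligned}\tag{13}$$

The corrections depend only on $b_1,\dots,b_N$ and $\omega$.

**Theorem 2.** *Let $\theta>\pi/2$, and let $\kappa$ be the gain (3). Suppose that $f^*\ge0$ and that $u^*$ is bounded on bounded time intervals, uniformly in the state. For every $N$ and all locally Lipschitz feature motions, the filter (13) has $f\ge0$ and preserves visibility from every admissible initial state.*

*Moreover, $f=f^*$ whenever $\sigma\ge\varepsilon$, and $u=u^*$ whenever $h\ge\varepsilon$.*

**Remark 3.** The cap $\sqrt S$ keeps a large thrust small relative to the spin, so that its sideways effect can be treated as a perturbation in Lemma 4. The term $\kappa(\sigma)^3$ raises this cap fast enough to retain the barrier. The term containing $\|\omega_\perp\|$ makes the averaging error due to the motion of the optical axis integrable. The last term cancels the gyroscopic coupling near the image boundary.

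*Proof.* The claims about $f$ and $u$ follow from (13) and $\sigma\ge h$. Assume the hypotheses of (6), and let $U$ bound $\|\alpha^*\|$. The spin satisfies

$$\dot s=e_c\cdot\alpha^*+\kappa(\sigma)^3+\kappa(\sigma)S\|\omega_\perp\|\ge-U.\tag{14}$$

Thus $s+Ut$ is nondecreasing, so either $s$ is bounded or $s\to+\infty$.

*Step 1: $v$ is bounded and $\varphi$ is integrable.* If $s$ is bounded, so is $\varphi$, and the claim follows from (12).

Otherwise, choose $t_0$ such that $s\ge1$ on $[t_0,T)$, and define

$$\varrho=\varphi/s,\qquad\nu=R(e_c\times e_t),\qquad\xi=-v-\varrho\nu.$$

Since $\varrho\le s^{-1/2}\le1$, the sum $\xi+v$ is bounded. By (12) and (A4), the terms $\varphi Re_t$ cancel in $\dot\xi$. We obtain $\dot\xi=Fz+w$, where

$$F=\varphi\,|\cos\theta|,\qquad w=ge_3-f^*Re_t-\varrho\,(\omega_\perp\cdot e_t)z-\dot\varrho\,\nu.$$

Here we used $\cos\theta<0$. Clearly $0\le F\le\kappa(\sigma)$.

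We check that $w$ satisfies (2). By (14),

$$\varrho\|\omega_\perp\|\le\frac{\kappa(\sigma)\|\omega_\perp\|}{s}\le\frac{\dot s+U}{s^2},$$

which is integrable on $[t_0,T)$.

Next, $\varrho=\min\{\kappa(\sigma)/s,\ s^{-1/2}\}$, and its derivative agrees almost everywhere with that of an active branch. On the first branch, $\kappa(\sigma)\le\sqrt s$. Then (3) gives $\sigma^{-2}\le(\kappa(\sigma)/k+1/\varepsilon)^2\le Cs$, and hence $|\frac{d}{dt}\kappa(\sigma)|\le Cs|\dot\sigma|$. On either branch, therefore,

$$|\dot\varrho|\le C|\dot\sigma|+|\dot s|\,s^{-3/2}.$$

The last term is integrable because $|\dot s|\le\dot s+2U$ and $s\ge1$. Lemma 1 and (A1) give $|\dot\sigma|\le C(1+\|\xi\|)$. Thus (2) holds, and Lemma 4 proves the claim.

*Step 2: $\inf\sigma>0$.* By Step 1, the $\beta_i$ and $\sigma$ are Lipschitz. If $\inf\sigma=0$, then $\sigma(t)\le C(T-t)$. Near $T$, equations (3), (14) and (13) give, in this order,

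$$\kappa(\sigma)\ge\frac{c_1}{T-t},\qquad s\ge\frac{c_2}{(T-t)^2},\qquad\varphi\ge\frac{c_3}{T-t},$$

with positive constants $c_j$. This contradicts the integrability of $\varphi$.

*Step 3: $\omega$ is bounded and $\inf h>0$.* By (A2) and (A3), equation (9) holds with $w=R(\alpha^*\times e_c)$ and $\gamma=(1-\chi(h))s$. This $w$ is bounded, and $\gamma=0$ when $h\le\varepsilon/2$. Lemma 5 bounds $\|\omega_\perp\|=\|\dot z\|$ and gives $\inf h>0$.

Equation (14) now gives $|\dot s|\le C(1+|s|)$, so $s$ is bounded too. This proves (6). ∎

A forward-looking camera has $\theta=\pi/2$. We handle it by using a slightly smaller cone inside the field of view.

**Corollary 1.** *Let $\theta=\pi/2$, with the reference and the features as in Theorem 2. From every admissible initial state, visibility is preserved by the filter (13) computed for a virtual camera that depends only on the initial image.*

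*Proof.* Set $3\delta=\psi-\max_i\angle(b_i(0),e_c)>0$. Give the virtual camera the axis $e_c'=e_c\cos\delta-e_t\sin\delta$, the half-aperture $\psi-\delta$, and any threshold below $1-\cos(\psi-\delta)$.

By the triangle inequality, its cone lies inside the real one, and $\angle(b_i(0),e_c')\le\psi-2\delta$. Since $\angle(e_c',e_t)=\pi/2+\delta$, Theorem 2 applies to the virtual camera. ∎

### C. Excluding Contact

A head-on approach to a single feature does not change the image, so (8) and (13) do not prevent contact in every scene. The following conditions remove this exception.

**Proposition 1.** *The motion exists and is admissible for all $t\ge0$ in each of the following cases. The gain is assumed to be divergent.*

1. *In the setting of Theorem 1, Theorem 2 or Corollary 1, the $N\ge2$ features are static and distinct, and for each $i$,*
$$\mu\Big(\big((q_j-q_i)/\|q_j-q_i\|\big)_{j\ne i}\Big)<\cos\psi.$$
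*This holds for the corners of any rectangle if $\psi<\pi/4$.*

2. *In the setting of Theorem 1, $a^*$ depends only on $(t,p,v)$, and the unfiltered position trajectory has $d>0$ and $\sigma\ge\varepsilon$ at all times. In this case the filtered position trajectory equals the unfiltered one.*

3. *In the setting of Theorem 1, the features are static and the term $-\kappa(\min_i\hat d_i)\,z$ is added to $a$. Here $\hat d_i=d_i/\tilde d_i(t)$, where the $\tilde d_i$ are measurable with values in an unknown interval $[d_m,d_M]\subset(0,\infty)$.*

*Proof.* 1) Suppose that $d_i\to0$ along a sequence of times. For $j\ne i$, the bearing $\beta_j$ then tends to $(q_j-q_i)/\|q_j-q_i\|$. Admissibility and Lemma 1 give $\mu((\beta_j)_{j\ne i})>\cos\psi$. Passing to the limit contradicts the hypothesis.

At a corner of a rectangle, two of the directions are orthogonal, so $\mu\le1/\sqrt2$.

2) Regard the filtered axis $z(t)$ as a given function on $[0,T)$. Both position trajectories solve $\ddot p=a^*(t,p,\dot p)-\kappa(\sigma(t,p))z(t)$ with the same initial data. They agree by uniqueness. If $T<\infty$, it follows that $\inf_{[0,T)}d>0$, which contradicts Theorem 1.

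3) Suppose that $T<\infty$. Apply Lemma 2 with $\xi=-v$, $w=-a^*$ and $F=\kappa(\sigma)+\kappa(\min_i\hat d_i)$. By (A1),

$$\ddot d_i=\beta_i\cdot\dot\xi+\|P_{\beta_i}\xi\|^2/d_i\ge F\cos\psi-\|w\|.$$

If $J\to\infty$, then $\dot d_i\to+\infty$ for every $i$, so $\inf d>0$. If $J$ is bounded, then $v$ is bounded and $d$ is Lipschitz. Since $\kappa(d/d_m)\le F$, Lemma 3 again gives $\inf d>0$.

Because $\hat d_i\ge d/d_M$, the added term is bounded along the motion and can be included in $a^*$. The proof of Theorem 1 gives (6), so the solution can be continued beyond $T$, a contradiction. ∎

**Remark 4.** The simulations in [1] use a rectangular gate, $\psi=\pi/6$ and no distance estimate, a situation outside the hypotheses of [1, Theorem 3]. Case 1 covers that scene and sensor for the filters given here. Case 3 uses the error model of [1] only to avoid contact. It needs neither the values of $d_m,d_M$ nor continuity of the error.

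## IV. Counterexamples

We now show that the restriction on $\theta$ and the use of unbounded inputs cannot be avoided when every admissible initial state must be handled.

**Theorem 3.** *In each of the following cases, there are four static features and an admissible initial state from which no controller preserves visibility. This holds even with full knowledge of the state and the scene, and with unrestricted $\alpha$.*

1. *The acceleration satisfies a prescribed bound $\|\dot v\|\le A$.*
2. *The vehicle is the quadrotor (12), with unbounded thrust and $\theta<\pi/2$.*
3. *The vehicle is the quadrotor (12), with unbounded thrust and $\theta=\pi/2$. It starts level and must respect a tilt limit $e_3\cdot Re_t\ge c_0$, where $0<c_0\le1$.*

**Remark 5.** In the construction, two distant features almost fill the image and pin the optical axis. Two nearby features then require braking that the vehicle cannot produce.

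*Proof.* Let $\phi=(\pi/2-\psi)/3$. In each case we first choose $\eta\in(0,\phi]$, $A>0$, and a unit vector $n\perp e_2$ with $\angle(n,e_1)\le\phi$, such that

$$\angle(z,e_1)\le\eta\quad\Longrightarrow\quad n\cdot\dot v\ge-A.\tag{15}$$

- In case 1, take $n=e_1$ and $\eta=\phi$.
- In case 2, take $n=e_1$ and $\eta=\min\{\phi,\pi/2-\theta\}$. Then $\angle(Re_t,e_1)\le\pi/2$, so $n\cdot\dot v\ge0$.
- In case 3, take $n=e_1\cos\phi+e_3\sin\phi$ and $\sin\eta=c_0\sin\phi$. Then $e_1\cdot Re_t\ge-\sin\eta$, so $n\cdot Re_t\ge0$ and $n\cdot\dot v\ge-g$.

Choose $\rho\in(0,\psi)$ with $\cos\rho\cos\eta<\cos\psi$. Then choose $\Lambda>2$ with $\cos\psi-2/\Lambda\ge\cos\rho\cos\eta$. Finally, choose $\ell>0$ with $8A\ell\le1$ and $\ell(1+1/\sin\phi)<1$. Place the features at

$$q_{1,2}=\ell(e_1\cos\rho\pm e_2\sin\rho),\qquad q_{3,4}=\Lambda(e_1\cos\rho\pm e_3\sin\rho).$$

Start from $p=0$, $v=e_1$, $z=e_1$ and $\omega=0$, with $Re_t=e_3$ in case 3. This state is admissible. Consider any admissible motion from it on $[0,T)$.

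We estimate the motion as long as $t\le4\ell$ and $\|p\|\le1$. The bearings $\beta_3,\beta_4$ stay within $2/\Lambda$ of their initial values. Averaging the inequalities $h_3>0$ and $h_4>0$ gives

$$(z\cdot e_1)\cos\rho>\cos\psi-2/\Lambda,$$

so $\angle(z,e_1)<\eta$. Consequently $\angle(\beta_i,n)<\psi+2\phi=\pi/2-\phi$.

Set $y=n\cdot(q_1-p)=n\cdot(q_2-p)$. For $i=1,2$, the angle bound and $d_1+d_2\ge2\ell\sin\rho$ give

$$d_i\sin\phi\le y\le d_i,\qquad y\ge\ell\sin\rho\sin\phi>0.\tag{16}$$

On the other hand, $n\cdot v(0)\ge\cos\phi>1/2$. By (15) and $At\le1/2$,

$$y(t)\le\ell-t/2+At^2/2\le\ell-t/4.\tag{17}$$

In particular, $\|p\|\le\ell+d_1\le\ell(1+1/\sin\phi)<1$. By continuity, (16) and (17) therefore hold throughout $[0,T)\cap[0,4\ell]$.

These two bounds are incompatible at $t=4\ell$, so $T\le4\ell$. Finally, (16) and $d_{3,4}\ge\Lambda-1$ give $\inf d>0$. The motion thus fails in finite time without contact. ∎

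Theorem 2, Corollary 1 and case 2 of Theorem 3 give an exact criterion. A quadrotor with nonnegative, otherwise unbounded thrust and unbounded torque can preserve visibility in every scene, from every admissible state, if and only if $\theta\ge\pi/2$. The criterion is the same whether or not the distances are known.

## V. Conclusions

When the inputs are unbounded, distances, bearing rates and linear velocity are not needed to keep features in view up to contact. The current image suffices for a fully actuated body. The image and a gyroscope suffice for every quadrotor camera mounting for which the task is solvable from all admissible states, with tuning from the first image in the forward-looking case.

The results assume exact, continuous measurements. The margins and inputs are bounded on each finite interval without contact, but we do not claim bounds that are uniform in time. Unlike the quadratic program of [1], the filters do not minimize the correction while they are active. Theorem 3 shows that a design with bounded thrust must give up some initial states. Determining how many it can retain without distance measurements is a natural next problem, as is excluding contact for the quadrotor in arbitrary scenes.

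## References

[1] B. Trimarchi, F. Schiano, and R. Tron, "A control barrier function candidate for quadrotors with limited field of view," arXiv:2410.01277, 2024.

[2] P. I. Corke and S. A. Hutchinson, "A new partitioned approach to image-based visual servo control," *IEEE Trans. Robotics and Automation*, 17(4):507–515, 2001.

[3] G. Chesi, K. Hashimoto, D. Prattichizzo, and A. Vicino, "Keeping features in the field of view in eye-in-hand visual servoing: A switching approach," *IEEE Trans. Robotics*, 20(5):908–914, 2004.

[4] C. P. Bechlioulis, S. Heshmati-alamdari, G. C. Karras, and K. J. Kyriakopoulos, "Robust image-based visual servoing with prescribed performance under field of view constraints," *IEEE Trans. Robotics*, 35(4):1063–1070, 2019.

[5] A. H. Abdul Hafez and S. Alqaraleh, "Keeping features in view: Interval-certified visibility and convergence of hybrid visual servoing under sampled-data control," arXiv:2612.17563, 2026.

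[6] N. J. Cowan, J. D. Weingarten, and D. E. Koditschek, "Visual servoing via navigation functions," *IEEE Trans. Robotics and Automation*, 18(4):521–533, 2002.

[7] D. Zheng et al., "Toward visibility guaranteed visual servoing control of quadrotor UAVs," *IEEE/ASME Trans. Mechatronics*, 24(3), 2019.

[8] L. Pan et al., "Robust trajectory generation and control for quadrotor motion planning with field-of-view control barrier certification," arXiv:2502.01009, 2025.

[9] I. R. Santjoko, R. R. Suganda, M. Pan, and B. Hu, "Distributed 3D leader-follower formation control with field-of-view safety via control barrier functions," arXiv:2605.17533, 2026.

[10] N. De Carli, J. Zenário, V. N. Fernandez-Ayala, and D. V. Dimarogonas, "Vision-based underwater formation control with input saturations via barrier Lyapunov functions," arXiv:2609.25917, 2026.

[11] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robotics Research*, 5(1):90–98, 1986.

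[12] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

[13] L. Paoli and M. Schatzman, "Mouvement à un nombre fini de degrés de liberté avec contraintes unilatérales: cas avec perte d'énergie," *RAIRO Modél. Math. Anal. Numér.*, 27(6):673–717, 1993.

[14] M. W. Mueller and R. D'Andrea, "Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles," *Int. J. Robotics Research*, 35(8):873–889, 2016.

[15] J. K. Hale, *Ordinary Differential Equations*, 2nd ed., Krieger, 1980.

## Appendix

This appendix derives the kinematic identities used in the proofs. Differentiating $r_i=d_i\beta_i$ and using $\beta_i\cdot\dot\beta_i=0$ gives

$$\dot d_i=\beta_i\cdot\dot r_i,\qquad\dot\beta_i=P_{\beta_i}\dot r_i/d_i.\tag{A1}$$

For the optical axis, $\dot z=R(\omega\times e_c)$. Hence $\|\dot z\|=\|\omega_\perp\|$ and $z\times\dot z=R\omega_\perp$. Since

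$$\omega\times(\omega\times e_c)=s\omega-\|\omega\|^2e_c=s\omega_\perp-\|\omega_\perp\|^2e_c,$$

a second differentiation gives

$$\ddot z=R(\alpha\times e_c)+s\,z\times\dot z-\|\dot z\|^2z.\tag{A2}$$

Terms of $\alpha$ parallel to $e_c$ do not contribute to (A2). For the other corrections, the identity $(e_c\times y)\times e_c=P_{e_c}y$ gives

$$R\big((e_c\times b_i)\times e_c\big)=P_z\beta_i,\qquad R\big((e_c\times\omega)\times e_c\big)=z\times\dot z.\tag{A3}$$

Finally, $\omega\times(e_c\times e_t)=(\omega\cdot e_t)e_c-se_t$ and $\omega\cdot e_t=s\cos\theta+\omega_\perp\cdot e_t$. The vector $\nu=R(e_c\times e_t)$ therefore satisfies

$$\dot\nu=(s\cos\theta+\omega_\perp\cdot e_t)\,z-s\,Re_t.\tag{A4}$$
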